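# Robust Bayesian Satisficing with Arbitrary Contexts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing asks a learner to stay as close to an aspiration level as an unknown distribution shift allows. Existing guarantees for this objective in Bayesian optimization grow with the information gain of the joint action–context kernel, and they become vacuous when contexts are rich. We show that the dependence on contexts can be removed in polynomial time. Our algorithm, RoBIS, has robust satisficing regret $O(\bar\gamma^{1/3}T^{5/6})$ for every bounded context kernel, where $\bar\gamma$ is an information gain of the action kernel alone. The reference and true distributions may both be chosen adaptively. It follows that robust satisficing is learnable for all context kernels exactly when the action kernel has sublinear information gain. For a fixed number of actions, our lenient regret bound has the optimal rate for every context kernel, up to logarithms, and a variant attains it without being told the kernel. Randomization is essential: with linear actions in dimension $p$, every deterministic learner needs exponentially many rounds to reach an accuracy that RoBIS reaches in polynomially many.

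## 1 Introduction

*Bayesian optimization* (BO) [1] selects actions sequentially for an unknown reward function modeled by a kernel. In contextual BO [2], the reward also depends on a variable outside the learner's control. Often, only an unreliable forecast of this variable is available before acting. Distributionally robust BO [3] guards against forecast errors up to a chosen radius. Saday, Yıldırım and Tekin [4] replaced the radius with an aspiration level $\tau$, using the *robust satisficing* (RS) model of Long, Sim and Zhou [5]. The expected reward should reach $\tau$ when the forecast is right, and fall as slowly as possible when it is wrong. Their optimistic algorithm RoBOS has RS regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. They left open efficient extensions to continuous spaces and the use of sampling in place of optimism.

The quantity $\gamma_T$ measures the cost of learning the reward at all actions *and all contexts*. It also governs related results on robust BO [6, 7, 8]. Yet the context is usually the complex part: a dose is one number, while the state of a patient has many coordinates. For a Matérn-$\nu$ kernel in dimension $d$, the bound of [4] is vacuous once $d\ge2\nu$. Tuning the regularization helps [9], but even $\sqrt{T\gamma_T}$, the near-optimal rate for ordinary BO [10], has an exponent that tends to one as $d$ grows. Does robustness to all context distributions force the learner to pay for all contexts?

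The usual ways of avoiding this cost do not apply. Foster and Rakhlin [11] reduce contextual bandits to regression and obtain dimension-free rates, but their learner sees the context before acting. Here the context arrives afterwards, and the benchmark depends on contexts that may never occur. Results on games with bandit feedback [12, 13] compare the total reward with a fixed value. Here the benchmark changes every round, and a surplus in one round cannot offset a deficit in another. Plain Thompson sampling can have linear regret even in matrix games [12]. Regret and tractability for other models of robust bandits are studied in [14, 15].

We give a negative answer to the question. In each round, our learner looks for a distribution over reward functions that fits inside its posterior covariance and under which satisficing is possible. If it finds one, it samples from it. Otherwise, convex duality supplies directions in which every such function is far from the posterior mean. The learner then *inflates* its covariance in those directions. This makes progress without any observation in those directions.

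**Contributions.**

- We propose *Robust Bayesian Inflate-or-Sample* (RoBIS), a polynomial-time algorithm whose RS regret is sublinear uniformly over all bounded context kernels (Theorem 1). The only requirement is sublinear information gain of the action kernel, which is also necessary (Corollary 1).
- We bound the lenient regret by the cost of exploring actions times the cost of online regression (Theorem 2). For few actions, the learner needs neither the kernel nor a norm bound (Theorem 3), and the rate is optimal for every context kernel (Theorem 5).
- We prove an exponential separation between RoBIS and all deterministic learners (Theorem 4). It holds although the benchmark is attained by a single action.

| Context kernel | RoBOS [4], both regrets | RoBIS, RS regret | RoBIS, lenient regret |
|---|---|---|---|
| General | $\gamma_T\sqrt T$ | $\Gamma_T^{1/3}T^{2/3}$ | $\sqrt{\Gamma_TT}$ |
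| Matérn-$\nu$ on $[0,1]^d$ | $T^{\frac{2\nu+3d}{4\nu+2d}}$ | $T^{\frac{4\nu+5d}{6\nu+6d}}$ | $T^{\frac{2\nu+3d}{4\nu+4d}}$ |
| Worst case | $T$ | $T^{5/6}$ | $T^{3/4}$ |

*Table 1: Bounds for a fixed number of actions, omitting logarithms and the shift term of the lenient regret. The regression complexity $\Gamma_T$ is defined in (2).*

Several ingredients have precedents. Removing precision in selected directions is called directional forgetting in adaptive control [16], and negative quadratic terms enlarge the covariance in bandit convex optimization [17]. Favoring models that promise good outcomes is the idea of feel-good Thompson sampling [18]. We also use the decoupling argument of [18, 19], the log-loss analysis of Gaussian processes [20], and matrix multiplicative weights [21]. The new step is to choose the inflation from a dual certificate of the satisficing problem.

**Organization.** Section 2 defines the problem and Section 3 presents RoBIS. Sections 4 and 5 give upper and lower bounds, and Section 6 discusses limitations. Complete proofs are in the appendix.

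## 2 Problem definition

We use the setting of [4]. There are $K$ actions in $\mathcal X$, $n$ contexts in $\mathcal C$, and an unknown function $f:\mathcal X\times\mathcal C\to\mathbb R$. In round $t$, the environment chooses a reference distribution $P_t$ and a true distribution $P_t^*$ on $\mathcal C$. Both may depend on $f$ and on the whole history, including past rewards. The learner sees $P_t$ and chooses $x_t$, possibly at random. It then observes $c_t\sim P_t^*$ and $y_t=f(z_t)+\xi_t$, where $z_t=(x_t,c_t)$.

Let $\mathcal F_t$ contain all earlier rounds together with $P_t$ and $P_t^*$. Given $\mathcal F_t$, the variables $x_t$ and $c_t$ are independent. Given $\mathcal F_t$ and $z_t$, the noise $\xi_t$ is $\sigma$-subgaussian. We write $g(x,P)=\mathbb E_{c\sim P}[g(x,c)]$.

**Regularity assumptions.** The function $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k=k_{\mathcal X}k_{\mathcal C}$, and both factors are at most one on the diagonal. After dividing rewards and $\tau$ by $\max\{B,\sqrt2\sigma\}$, we may assume
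$$\|f\|\le1,\qquad \sigma^2\le1/2 .$$
Let $\varphi(x)\in\mathbb R^K$ and $\psi(c)\in\mathbb R^n$ be feature maps of the two kernels. Put $\phi(x,c)=\varphi(x)\otimes\psi(c)\in\mathbb R^D$, where $D=Kn$. We identify $g\in\mathbb R^D$ with the function $\langle g,\phi(\cdot)\rangle$, and $f$ with its representative of least norm. We write $\|g\|_A^2=g^{\mathsf T}Ag$.

**Optimization objective.** Shift is measured by the maximum mean discrepancy $\Delta(P,P')=\|\mathbb E_P\psi-\mathbb E_{P'}\psi\|\le2$. The shift $\epsilon_t=\Delta(P_t^*,P_t)$ is never revealed. The optimal *fragility* in round $t$ is
$$\kappa_{\tau,t}=\min\big\{v\ge0:\ \text{some } x \text{ has } f(x,P)\ge\tau-v\Delta(P,P_t)\ \text{for all } P\big\}.\tag{1}$$
Let $x_t^*$ be an action attaining it.

**Regret measures.** The RS regret and the lenient regret are
$$R_T^{rs}=\sum_{t=1}^T\big(\tau-\kappa_{\tau,t}\epsilon_t-f(x_t,P_t^*)\big)^+,\qquad R_T^{l}=\sum_{t=1}^T\big(\tau-f(x_t,P_t^*)\big)^+ .$$

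**Complexity measures.** Let $\gamma_T(\lambda)=\max\frac12\log\det(I+\boldsymbol K/\lambda)$, where $\boldsymbol K$ ranges over the Gram matrices of $k$ on $T$ points, with repetitions allowed. Put $\gamma_T=\gamma_T(1)$, and let $\gamma^{\mathcal X}_T$ be the same quantity for $k_{\mathcal X}$. Define
$$\Gamma_T=\min_{\lambda\ge1}\{\lambda+2\gamma_T(\lambda)\}\ \le\ \min\{1+2\gamma_T,\ 2\sqrt T\}.\tag{2}$$
The last bound follows from $2\gamma_T(\lambda)\le T/\lambda$. Thus $\Gamma_T$, the usual complexity of online kernel regression [20], is always sublinear.

The dependence of RoBOS on contexts is not an artifact of its analysis.

**Example 1.** Take two actions with Gram matrix $\operatorname{diag}(1,1/100)$, and $T$ contexts with $k_{\mathcal C}(c,c')=(1+\mathbb I\{c=c'\})/2$. Let $f(1,\cdot)=-0.4$, $f(2,\cdot)=0$, $\tau=0$ and $\xi_t=0$. Let $P_t=P_t^*$ be the point mass at a new context in each round.

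RoBOS uses a confidence multiplier $\beta_t\ge B=1$. While only action 1 has been played, its posterior mean is at least $-0.4$ and its posterior variance is at least $1/3$ at every context. Its upper confidence bound is therefore at least $\beta_t/\sqrt3-0.4$ everywhere. This exceeds the bound $\beta_t/10$ of action 2, so action 1 has smaller estimated fragility. RoBOS plays it forever, and $R^{rs}_T=0.4T$.

## 3 RoBIS for robust Bayesian satisficing

RoBIS keeps a Gaussian surrogate with mean $\mu\in\mathbb R^D$ and precision matrix $V\succ0$. It tests this surrogate against the reward functions under which satisficing is possible.

A *claim at level $v$* in round $t$ is a pair $(x,g)$ such that
$$\|g\|\le1\quad\text{and}\quad g(x,P)\ge\tau-v\Delta(P,P_t)\ \text{ for all }P.\tag{3}$$
In particular, $(x_t^*,f)$ is a claim at every level $v\ge\kappa_{\tau,t}$. Fix a level and a width $\beta\ge1$.

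- A *lottery* is a finitely supported distribution over claims with
$$\mathbb E\big[(g-\mu)(g-\mu)^{\mathsf T}\big]\preceq4\beta^2V^{-1}.\tag{4}$$
- A *certificate* is a matrix $Q\succeq0$ with
$$\operatorname{tr}(QV^{-1})=1\quad\text{and}\quad\|g-\mu\|_Q^2\ge\beta^2\ \text{ for every claim }(x,g).\tag{5}$$

Neither condition involves the dimension.

**Lemma 1.** *There is a test that, given $\mu,V,\beta$ and a level, returns a lottery or a certificate. It solves at most $K\lceil4D\log(2D)\rceil$ second-order cone programs, each in $D+n$ variables.*

> **Algorithm 1: RoBIS**
>
> **Inputs:** $\tau$, the kernels, a finite set of levels $\mathcal L$, $\lambda\ge1$, $\beta\ge1$, $\eta\in(0,1/2]$.
>
> Set $\mu_1=0$ and $V_1=\lambda I$. For $t=1,\dots,T$:
>
> 1. Observe $P_t$.
> 2. Test the levels in increasing order with $(\mu_t,V_t)$. Stop at the first level that returns a lottery $\pi_t$. Call a level *rejected* if it returned a certificate.
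> 3. Let $Q_t$ be the certificate of the largest rejected level, or $0$ if there is none. Set $\tilde V_t=V_t-\eta Q_t$.
> 4. Draw $x_t$ from the action marginal of $\pi_t$. If all levels were rejected, play any action.
> 5. Observe $c_t$ and $y_t$. Set $V_{t+1}=\tilde V_t+\phi(z_t)\phi(z_t)^{\mathsf T}$ and $\mu_{t+1}=\mu_t+V_{t+1}^{-1}\phi(z_t)\,(y_t-\mu_t(z_t))$.

Step 5 is the usual posterior update. Step 3 keeps the precision positive definite because $Q_t\preceq V_t$. We use at most $T+1$ levels, so the running time is polynomial in $K$, $n$ and $T$. Numerical tolerances are treated in Appendix B.1.

## 4 Regret analysis

We make the same feasibility assumption as [4].

**Assumption 1.** $\tau\le\max_xf(x,P_t)$ for every $t$.

Since $|f(x,P)-f(x,P_t)|\le\Delta(P,P_t)$, this implies $\kappa_{\tau,t}\le1$. It also implies $\tau\le1$.

Fix $\delta\in(0,1)$ and $\lambda\ge1$, and choose any numbers
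$$G\ge\lambda+2\gamma_T(\lambda)+2\log(2/\delta),\qquad\bar\gamma\ge\max\{1,\gamma^{\mathcal X}_m\},\quad\text{where } m=\lceil T/G\rceil.\tag{6}$$
The best $\lambda$ permits $G=\Gamma_T+2\log(2/\delta)$. The choice $\lambda=\sqrt T$, $G=2\sqrt T+2\log(2/\delta)$ is valid for every kernel.

Define the variance and the truncated error of the surrogate by
$$s_t^2(z)=\|\phi(z)\|^2_{\tilde V_t^{-1}},\qquad e_t(z)=\min\big\{1,\ (\mu_t(z)-f(z))^2+s_t^2(z)\big\},$$
and put $\bar e_t=\mathbb E[e_t(z_t)\mid\mathcal F_t]$. The next lemma takes the place of a confidence bound.

**Lemma 2.** *Run the updates in steps 3 and 5 with any $\mathcal F_t$-measurable matrices $Q_t\succeq0$ satisfying $\operatorname{tr}(Q_tV_t^{-1})\le1$. Let $F$ be the number of rounds with $Q_t\ne0$. With probability at least $1-\delta/2$,*
$$\frac27\sum_{t=1}^T\bar e_t+\eta\sum_{t=1}^T\|f-\mu_t\|^2_{Q_t}\le G+2\eta F .$$

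For $\eta=G/T$, the average of $\|f-\mu_t\|^2_{Q_t}$ is at most $3$. So the error bars are accurate on average along adaptively chosen directions, even if those directions are never sampled. The total error at the sampled points remains $O(G)$.

The second lemma shows that using a lottery costs only the complexity of the actions.

**Lemma 3.** *If round $t$ produces a lottery, then*
$$\mathbb E_{(x,g)\sim\pi_t}\big|g(x,P_t^*)-f(x,P_t^*)\big|\le\sqrt{3\bar\gamma\,(5\beta^2\bar e_t+4/m)} .$$

Our main result follows. We assume $\bar\gamma G\le T/2$, since otherwise its bound holds for every learner.

**Theorem 1.** *Under Assumption 1, run RoBIS with $\mathcal L=\{0,1/T,\dots,1\}$, $\eta=G/T$ and $\beta=(T/(\bar\gamma G))^{1/6}$. With probability at least $1-\delta$,*
$$R^{rs}_T\le21\,(\bar\gamma G)^{1/3}\,T^{2/3}+2 .$$

*Proof sketch.* Call a round a *miss* if a level at least $\kappa_{\tau,t}$ is rejected. In a miss, the certificate applies to $f$ itself, so Lemma 2 allows at most $3T/\beta^2$ misses. In any other round, every claim in the lottery meets the benchmark up to rounding. By Lemmas 2 and 3, these rounds cost $O(\beta\sqrt{\bar\gamma GT})$. The choice of $\beta$ balances the two terms. ∎

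Let $k_{\mathcal X}$ be a kernel on a possibly infinite set, bounded by one on the diagonal. Call it *RS-learnable* if the minimax expected RS regret is $o(T)$ uniformly over finite action subsets, finite context sets, context kernels and thresholds, under the assumptions above.

**Corollary 1.** *For every context kernel, RoBIS has expected RS regret*
$$O\Big(\big(1+\gamma^{\mathcal X}_{\lceil\sqrt T\rceil}\big)^{1/3}\,T^{5/6}\Big),$$
*with an absolute implied constant. The kernel $k_{\mathcal X}$ is RS-learnable if and only if $\gamma^{\mathcal X}_m=o(m)$. If this condition fails, the minimax regret is linear already with one context.*

Thus rich contexts and arbitrary shifts never destroy learnability. For actions in $[0,1]^p$, the bound is $\tilde O(T^{5/6})$ for a linear or squared exponential action kernel [1]. It is $\tilde O(T^{1-\nu/(6\nu+3p)})$ for a Matérn-$\nu$ action kernel.

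For the lenient regret, one level suffices and the rate improves.

**Theorem 2.** *Under Assumption 1, let $\kappa\ge\kappa_{\tau,t}$ for all $t$. The choice $\kappa=1$ is always valid. Run RoBIS with $\mathcal L=\{\kappa\}$, $\eta=1/2$ and $\beta=2$. With probability at least $1-\delta$,*
$$\sum_{t=1}^T\big(\tau-\kappa\epsilon_t-f(x_t,P_t^*)\big)^+\le18\sqrt{\bar\gamma GT},\qquad\text{and hence}\qquad R^l_T\le18\sqrt{\bar\gamma GT}+\kappa\sum_{t=1}^T\epsilon_t .$$

*Proof sketch.* Every inflation now occurs in a miss. Lemma 2 then allows at most $G$ misses, even with constant width. ∎

Since $\gamma_m^{\mathcal X}\le\gamma_T$ when $k_{\mathcal C}$ has unit diagonal, the first term is never of larger order than the $\gamma_T\sqrt T$ term of [4]. For $\kappa=1$, the algorithm does not need to enumerate contexts. It then applies to continuous context spaces in time polynomial in $K$ and $T$, given inner products of kernel mean embeddings (Appendix B.4).

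The parameters $\beta$ and $\eta$ in Theorem 2 do not depend on the model. This lets us average over models. Let $k_1,\dots,k_J$ be arbitrary kernels on $\mathcal X\times\mathcal C$, with RKHS norms $\|\cdot\|_j$, information gains $\gamma_T^j$ and positive weights $w_j$ summing to one.

**Theorem 3.** *Replace the RKHS assumption by $|f|\le1$. Under Assumption 1, let $\kappa\ge\kappa_{\tau,t}$ for all $t$. There is a deterministic variant of RoBIS, running one test per kernel in each round, such that with probability at least $1-\delta$, for all $T$,*
$$\sum_{t=1}^T\Big[\big(\tau-\kappa\epsilon_t-f(x_t,P_t^*)\big)^+\Big]^2\le119K\min_j\Big\{\|f\|_j^2+2\gamma_T^j+2\log\frac1{w_j\delta}\Big\}.$$
*The variant is not given $T$, $\delta$, the best kernel or a bound on any RKHS norm.*

Suppose each candidate kernel is listed with its rescalings by $1,1/2,1/4,\dots$, down to $1/(4\sqrt T)$. By Cauchy–Schwarz, the total shortfall is then $\tilde O(\sqrt{K\Gamma_TT})$ simultaneously for every candidate whose unit ball contains $f$. In ordinary BO, adaptation to unknown smoothness has a polynomial cost [22, 23]. Locatelli and Carpentier [22] showed that knowing the optimal value removes this cost in Hölder bandits without contexts. Here the prescribed guarantee plays that role.

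## 5 Lower bounds

No deterministic acquisition rule can satisfy Theorem 1 or Theorem 2, whatever its running time.

**Theorem 4.** *For all $p\ge2$ and $T\ge1$, there are $T+1$ actions on the unit sphere of $\mathbb R^p$, with $k_{\mathcal X}(x,x')=(1+\langle x,x'\rangle)/2$, and a kernel on $T+2$ contexts, with the following property. Every deterministic learner has a noiseless instance satisfying Assumption 1, with a constant reference, $\kappa_{\tau,t}=0$, and true distributions fixed in advance, on which*
$$R^{rs}_T=R_T^l\ge\frac{T\,(T+1)^{-2/(p-1)}}{\sqrt{24(p+1)}} .$$

To guarantee average regret $1/(20\sqrt{p+1})$, a deterministic learner therefore needs $T\ge2^{p-1}$. Here $\gamma^{\mathcal X}_m=O(p\log(1+m))$, so RoBIS needs only $\tilde O(p^5)$ rounds by Corollary 1.

Next, $\Gamma_T$ is the right measure of complexity for each context kernel.

**Theorem 5.** *Fix any context kernel. Let $\mathcal X=\{-1,1\}$, $k_{\mathcal X}(x,x')=xx'$, $\tau=0$ and $\xi_t\sim\mathcal N(0,1/2)$. Every learner has an instance satisfying Assumption 1, with $P_t^*=P_t$, on which*
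$$\mathbb E R_T^{rs}=\mathbb ER^l_T\ge\frac1{32}\sqrt{T\left\lfloor\frac{\Gamma_T}{16\log(eT)}\right\rfloor}.$$

This matches Theorems 2 and 3 up to logarithms. For the identity kernel on $T$ contexts, $\Gamma_T\ge\sqrt{2T}$, which gives the familiar dimension-free rate $T^{3/4}$ of contextual bandits [11]. A lower bound for general kernels without contexts appears in [10].

## 6 Conclusion, limitations, and future research

Robust satisficing does not require learning the reward at all contexts. It is enough to explore the actions and to predict rewards at the contexts that occur. Covariance inflation supplies the remaining optimism in polynomial time.

We have not shown that Theorem 1 is sharp. For few actions, our bounds on the worst-case RS exponent are $3/4$ and $5/6$. When $\gamma_T$ is small, the RS bound of RoBOS is better than Theorem 1. The running time for RS regret is polynomial in the numbers of actions and contexts, as in the finite setting of [4], and not in their dimensions. We have not evaluated RoBIS numerically.

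The main open question is the best RS exponent attainable in polynomial time. A cheaper test would also be needed for large applications.

## A Table of notations

| Notation | Description |
|---|---|
| $K,\ n,\ D$ | Numbers of actions, contexts and pairs |
| $\mu_t,\ V_t,\ \tilde V_t$ | Mean, precision, and precision after inflation |
| $\pi_t,\ Q_t$ | Lottery and certificate in round $t$ |
| $\beta,\ \eta$ | Width and inflation rate |
| $e_t,\ \bar e_t$ | Truncated error and its conditional mean |
| $G,\ \bar\gamma,\ m$ | Complexity parameters in (6) |

## B Proofs

### B.1 Proof of Lemma 1

Write $v\Delta(P,P_t)=\max_{\|h\|\le v}\langle h,\mathbb E_P\psi-\mathbb E_{P_t}\psi\rangle$. By the minimax theorem, $(x,g)$ is a claim if and only if some $h\in\mathbb R^n$ satisfies
$$\|g\|\le1,\qquad\|h\|\le v,\qquad g(x,c)+\langle h,\psi(c)-\mathbb E_{P_t}\psi\rangle\ge\tau\quad\text{for all }c.\tag{7}$$
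Minimizing $\|g-\mu\|_Q$ over claims therefore takes one second-order cone program per action.

Let $N=\lceil4D\log(2D)\rceil$ and $A_0=0$. For $i=1,\dots,N$, set
$$\rho_i=\frac{\exp(A_{i-1})}{\operatorname{tr}\exp(A_{i-1})},\qquad Q=\tfrac12V^{1/2}(\rho_i+I/D)V^{1/2}.$$
Then $\operatorname{tr}(QV^{-1})=1$. If no claim has $\|g-\mu\|_Q^2<\beta^2$, return $Q$, which is a certificate. Otherwise take such a claim $(x^i,g^i)$ and set
$$u_i=V^{1/2}(g^i-\mu),\qquad X_i=\frac{u_iu_i^{\mathsf T}}{2D\beta^2},\qquad A_i=A_{i-1}+X_i .$$
After $N$ iterations, return the uniform distribution on the claims found.

It remains to verify (4). We have $u_i^{\mathsf T}\rho_iu_i+\|u_i\|^2/D<2\beta^2$. Hence $0\preceq X_i\preceq I$ and $\operatorname{tr}(\rho_iX_i)\le1/D$. The Golden–Thompson inequality and $\exp(X_i)\preceq I+(e-1)X_i$ give
$$\operatorname{tr}\exp(A_i)\le\operatorname{tr}\big(\exp(A_{i-1})\exp(X_i)\big)\le\Big(1+\frac{e-1}D\Big)\operatorname{tr}\exp(A_{i-1}).$$
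Thus $\lambda_{\max}(A_N)\le\log D+(e-1)N/D\le2N/D$. This says $N^{-1}\sum_iu_iu_i^{\mathsf T}\preceq4\beta^2I$, which is (4). ∎

*Numerical tolerance.* The cone programs need not be solved exactly. It suffices either to certify (5), or to find a point with $\|g-\mu\|^2_Q\le1.01\beta^2$ that violates (7) by at most $1/T$. Since $Q\preceq V_t\preceq(\lambda+T)I$, every exact solution of value below $\beta^2$ is surrounded by a ball of such points, of inverse polynomial radius. The ellipsoid method therefore performs this task in polynomial time. The proof of (4) still applies, because $e^{1.01}-1+1/4<2$. The constraint violations add $O(1/T)$ regret per round and otherwise affect only constants.

### B.2 Proof of Lemma 2

Define
$$\ell_t=\frac{(y_t-\mu_t(z_t))^2}{1+s_t^2(z_t)}+\log\big(1+s_t^2(z_t)\big)-\xi_t^2 .$$

**Step 1: a pathwise bound.** Let $\Psi(\mu,V)=\|f-\mu\|_V^2-\log\det(V/\lambda)$. The eigenvalues $a_i$ of $V_t^{-1/2}Q_tV_t^{-1/2}$ are nonnegative and sum to at most one. Hence $\prod_i(1-\eta a_i)\ge1-\eta\ge e^{-2\eta}$, and
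$$\Psi(\mu_t,\tilde V_t)-\Psi(\mu_t,V_t)\le-\eta\|f-\mu_t\|^2_{Q_t}+2\eta\,\mathbb I\{Q_t\ne0\}.$$
Completing the square gives
$$\|f-\mu_t\|^2_{\tilde V_t}+(y_t-f(z_t))^2=\|f-\mu_{t+1}\|^2_{V_{t+1}}+\frac{(y_t-\mu_t(z_t))^2}{1+s_t^2(z_t)} .$$
Also $\det V_{t+1}=(1+s_t^2(z_t))\det\tilde V_t$. Together these give $\Psi(\mu_{t+1},V_{t+1})-\Psi(\mu_t,\tilde V_t)=-\ell_t$.

The initial potential is $\lambda\|f\|^2$. Since $V_{T+1}\preceq\lambda I+\sum_t\phi(z_t)\phi(z_t)^{\mathsf T}$, the final potential is at least $-2\gamma_T(\lambda)$. Summing over rounds,
$$\sum_t\ell_t+\eta\sum_t\|f-\mu_t\|^2_{Q_t}\le\lambda\|f\|^2+2\gamma_T(\lambda)+2\eta F.\tag{8}$$

**Step 2: a supermartingale.** Condition on $\mathcal F_t$ and $z_t$. Write $b=f(z_t)-\mu_t(z_t)$ and $s=s_t(z_t)$, and let $U\sim\mathcal N(b,s^2)$ be an independent auxiliary variable. A Gaussian integral gives
$$e^{-\ell_t/2}=\mathbb E_U\exp(-U^2/2-U\xi_t).$$
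Since $\sigma^2\le1/2$, the expectation over $\xi_t$ is at most
$$\mathbb E_Ue^{-U^2/4}=\exp\Big(-\tfrac12\log(1+s^2/2)-\frac{b^2}{4+2s^2}\Big).$$
If $s\le1$, the exponent is at most $-(s^2+b^2)/6$. If $s>1$, it is at most $-\frac12\log\frac32\le-1/6$. Using $e^{-a/6}\le1-a/7$ on $[0,1]$, we obtain
$$\mathbb E\big[e^{-\ell_t/2}\mid\mathcal F_t\big]\le1-\bar e_t/7.\tag{9}$$
This step does not use the assumption that $f$ lies in the RKHS.

By (9), $\exp\sum_t(\bar e_t/7-\ell_t/2)$ is a nonnegative supermartingale. With probability at least $1-\delta/2$, it follows that $\frac27\sum_t\bar e_t\le\sum_t\ell_t+2\log(2/\delta)$. Combining this with (8) proves the lemma. ∎

### B.3 Proof of Lemma 3

By (4) and $V_t^{-1}\preceq\tilde V_t^{-1}$, each fixed $z$ satisfies $\mathbb E_{\pi_t}(g(z)-\mu_t(z))^2\le4\beta^2s_t^2(z)$. Also $|g(z)-f(z)|\le2$. The triangle inequality in $L^2$ and Cauchy–Schwarz give
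$$\mathbb E_{\pi_t}(g(z)-f(z))^2\le\min\Big\{4,\ \big(|\mu_t(z)-f(z)|+2\beta s_t(z)\big)^2\Big\}\le(1+4\beta^2)\,e_t(z).\tag{10}$$

Fix a context $c$. Put $S=\mathbb E_{\pi_t}[\phi(x,c)\phi(x,c)^{\mathsf T}]$ and $H=S+I/m$. By Cauchy–Schwarz,
$$\big(\mathbb E_{\pi_t}|g(x,c)-f(x,c)|\big)^2\le\operatorname{tr}(SH^{-1})\ \mathbb E_{\pi_t}\|g-f\|_H^2.\tag{11}$$
Let $x'$ be an independent draw from the action marginal. By (10) and $\|g-f\|\le2$,
$$\mathbb E\|g-f\|^2_H\le\mathbb E\big(g(x',c)-f(x',c)\big)^2+4/m\le5\beta^2\,\mathbb E\,e_t(x',c)+4/m .$$

To bound the trace, let $\phi_1,\dots,\phi_m$ be independent copies of $\phi(x,c)$, and put $A_i=I+\sum_{j<i}\phi_j\phi_j^{\mathsf T}$. Operator convexity of the inverse gives $\mathbb E[A_i^{-1}]\succeq(I+mS)^{-1}$. Using $a\le\log(1+a)/\log2$ on $[0,1]$,
$$\operatorname{tr}(SH^{-1})=m\operatorname{tr}\big(S(I+mS)^{-1}\big)\le\mathbb E\sum_{i=1}^m\|\phi_i\|^2_{A_i^{-1}}\le\frac{\mathbb E\log\det A_{m+1}}{\log2}\le3\gamma_m^{\mathcal X}.$$
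The last step holds because the kernel on the slice at $c$ is $k_{\mathcal C}(c,c)k_{\mathcal X}$, and $k_{\mathcal C}(c,c)\le1$.

Insert both bounds into (11), take square roots, and average over $c\sim P_t^*$ with Jensen's inequality. Since $x_t$ and $c_t$ are conditionally independent, the average of $e_t(x',c)$ is $\bar e_t$. ∎

### B.4 Proofs of Theorems 1 and 2

Let $\kappa_t^+$ be the smallest level in $\mathcal L$ that is at least $\kappa_{\tau,t}$. Define
$$r_t=\big(\tau-\kappa_t^+\epsilon_t-f(x_t,P_t^*)\big)^+\in[0,2].$$
Round $t$ is a *miss* if $\kappa_t^+$ is rejected. This event is $\mathcal F_t$-measurable. Let $M$ be the number of misses.

In a miss, $(x_t^*,f)$ is a claim at the largest rejected level, so $\|f-\mu_t\|_{Q_t}^2\ge\beta^2$. By Lemma 2, with probability at least $1-\delta/2$,
$$\frac27\sum_t\bar e_t+\eta\beta^2M\le G+2\eta F.\tag{12}$$

In any other round, the algorithm obtains a lottery at a level at most $\kappa_t^+$. Each of its claims has $g(x,P_t^*)\ge\tau-\kappa_t^+\epsilon_t$, so Lemma 3 bounds $\mathbb E[r_t\mid\mathcal F_t]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
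$$\sum_t\big(r_t-\mathbb E[r_t\mid\mathcal F_t]\big)\le\sqrt{2T\log(2/\delta)}\le\sqrt{GT}.$$
On both events, Cauchy–Schwarz and $T/m\le G$ give
$$\sum_tr_t\le2M+\sqrt{3\bar\gamma T\Big(5\beta^2\sum_t\bar e_t+4G\Big)}+\sqrt{GT}.\tag{13}$$

**Theorem 1.** Here $\eta=G/T$ and $F\le T$. So (12) gives $M\le3T/\beta^2$ and $\sum_t\bar e_t\le10.5G$. Put $\theta=\bar\gamma G/T\le1/2$, so that $\beta=\theta^{-1/6}$. Then
$$\sum_tr_t\le\frac{6T}{\beta^2}+14\beta\sqrt{\bar\gamma GT}+\sqrt{GT}\le21\,T\theta^{1/3}.$$
Finally, $(\kappa_t^+-\kappa_{\tau,t})\epsilon_t\le2/T$, so $R_T^{rs}\le\sum_tr_t+2$. ∎

**Theorem 2.** Here $\kappa_t^+=\kappa$ and $F=M$. So (12) reads $\frac27\sum_t\bar e_t+M\le G$. Hence $M\le\min\{G,T\}\le\sqrt{GT}$ and $\sum_t\bar e_t\le3.5G$. By (13),
$$\sum_tr_t\le(3+\sqrt{222})\sqrt{\bar\gamma GT}\le18\sqrt{\bar\gamma GT}.$$
The lenient regret in round $t$ is at most $r_t+\kappa\epsilon_t$. ∎

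*Continuous contexts.* At level $1$, condition (3) is equivalent to $\|g\|\le1$ and $g(x,P_t)\ge\tau$. Let $W_t$ be the span of the past features $\phi(z_s)$ and of the embeddings $\mathbb E_{P_s}\phi(x,\cdot)$ for $s\le t$ and $x\in\mathcal X$. Its dimension is at most $(K+1)t$. Run the test inside $W_t$. By induction, $\mu_t$, $V_t-\lambda I$ and $Q_t$ are supported on $W_t$. The projection of $f$ onto $W_t$ forms a claim with $x_t^*$ and has the same $Q_t$-distance from $\mu_t$ as $f$. So (12) and (13) hold as before.

### B.5 Proof of Corollary 1

Apply Theorem 1 with $\delta=1/T$, $\lambda=\sqrt T$ and $G=2\sqrt T+2\log(2T)$. Then $m\le\lceil\sqrt T\rceil$, and the failure event contributes at most $2$ to the expectation. This gives the stated bound, which is $o(T)$ when $\gamma_m^{\mathcal X}=o(m)$.

For the converse we use a standard estimate (cf. [24]). If all features of a kernel lie within distance $r$ of a subspace of dimension $N$, then
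$$2\gamma_T(\lambda)\le N\log(1+T/\lambda)+Tr^2/\lambda.\tag{14}$$
To see this, split the Gram matrix along the subspace and its complement. Then use $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$ for $A,A'\succeq0$.

Suppose $\gamma_m^{\mathcal X}\ne o(m)$. By (14), the action features are not totally bounded. So for some $r>0$ there is an infinite sequence of features $\varphi_i$ at mutual distance at least $r$. Passing to a subsequence, all $\|\varphi_i\|^2$ lie in some interval $[\tau,\tau+r^2/4]$. Then $\langle\varphi_i,\varphi_j\rangle\le\tau-r^2/4$ for $i\ne j$.

Take $N$ of these actions, one context, and $\mathcal N(0,1/2)$ noise. Let $f=\varphi_J$ with $J$ uniform. Action $J$ reaches $\tau$, and each other action costs at least $r^2/4$. Each observation carries at most one nat about $J$. By Fano's inequality, action $J$ is played in any given round with probability at most $(T+\log2)/\log N$. For large $N$, the expected regret is at least $Tr^2/8$. ∎

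*The Matérn rates.* On $[0,1]^d$, Matérn-$\nu$ features lie within $O(N^{-\nu/d})$ of the span of the features of an $N$-point grid [25, Ch. 11]. For an action kernel in dimension $p$, (14) gives $\gamma_m^{\mathcal X}=\tilde O(m^{p/(2\nu+p)})$. For a context kernel and fixed $K$, apply (14) to a subspace of dimension $KN$ with $N\asymp\lambda\asymp T^{d/(2\nu+2d)}$. This gives $\Gamma_T=\tilde O(T^{d/(2\nu+2d)})$, and hence the second row of Table 1.

### B.6 Proof of Theorem 3

**The algorithm.** Keep one surrogate for each kernel, with $\lambda=1$, $\mathcal L=\{\kappa\}$, $\eta=1/2$ and $\beta=2$. In (3), replace $\|g\|\le1$ by the linear constraints $|g(z)|\le1$ for all $z$. Each surrogate runs its own test and inflation, and all are updated with the same data.

Let $b_t^j=1$ if surrogate $j$ obtains a certificate in round $t$, and $b_t^j=0$ otherwise. Define probability vectors by
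$$q_1^j=w_j,\qquad q_{t+1}^j\propto q_t^j\exp\big(-(\ell_t^j+b_t^j)/2\big).$$
These are computable, because the unobserved term $\xi_t^2$ in $\ell_t^j$ is common to all $j$. Play an action of largest mass under $\sum_{j:\,b^j_t=0}q_t^j\pi_t^j$.

**Prediction error.** Put $a_t=\sum_jq_t^j\max\{b_t^j,\bar e_t^j\}$ and
$$Z_t=\sum_jw_j\exp\Big(-\tfrac12\sum_{s\le t}(\ell_s^j+b_s^j)\Big).$$
Inequality (9) holds for every surrogate, and $e^{-1/2}\le6/7$. So $\mathbb E[Z_t/Z_{t-1}\mid\mathcal F_t]\le1-a_t/7$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{t\le T}a_t\le7\log\frac1{\delta Z_T}\quad\text{for all }T .$$

If $\|f\|_j<\infty$, then $(x_t^*,f)$ is a claim for surrogate $j$ in every round. Each of its certificates contributes at least $2$ to the left side of (8) and $1$ to the right side. Thus $\sum_{t\le T}(\ell_t^j+b_t^j)\le\|f\|_j^2+2\gamma_T^j$, and
$$\sum_{t\le T}a_t\le\frac72\Big(\|f\|_j^2+2\gamma_T^j+2\log\frac1{w_j\delta}\Big).\tag{15}$$

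**Shortfall.** Let $r_t=(\tau-\kappa\epsilon_t-f(x_t,P_t^*))^+$. If $\sum_jq_t^jb_t^j\ge1/2$, then $r_t^2\le4\le8a_t$.

Otherwise, claims with action $x_t$ have total mass at least $1/(2K)$. Each such claim satisfies $r_t^2\le\mathbb E_{c\sim P_t^*}(g(x_t,c)-f(x_t,c))^2$. Inequality (10) needs only (4) and $|g|,|f|\le1$, so
$$\frac{r_t^2}{2K}\le\sum_{j:\,b_t^j=0}q_t^j\ \mathbb E_{\pi_t^j}\,\mathbb E_{c\sim P_t^*}\big(g(x_t,c)-f(x_t,c)\big)^2\le17a_t .$$
In both cases $r_t^2\le34Ka_t$. Summing and using (15) proves the theorem. ∎

### B.7 Proof of Theorem 4

Let $r=(T+1)^{-1/(p-1)}$. By comparing volumes, a maximal $r$-separated subset of the unit ball of $\mathbb R^{p-1}$ has at least $T+1$ points. Lift $T+1$ of them to the upper unit hemisphere of $\mathbb R^p$, which does not decrease distances. This gives actions $a_1,\dots,a_{T+1}$ with $\langle a_i,a_j\rangle\le1-\zeta$ for $i\ne j$, where $\zeta=r^2/2$. Their features are $\varphi(x)=(1,x)/\sqrt2$.

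The contexts are $0,1,\dots,T+1$. For $i\ge1$, let $\psi(i)=(1,a_i,\mathbf e_i)/\sqrt3$, where $\mathbf e_i$ is a standard basis vector. Let $\psi(0)$ be a unit vector in a new coordinate. Put $\alpha=(6(p+1))^{-1/2}$. For $j=1,\dots,T+1$, define
$$f_j(x,0)=0,\qquad f_j(x,i)=\alpha\big(1-\zeta-\langle x,a_i\rangle+\zeta\,\mathbb I\{i=j\}\big)\quad(i\ge1).$$
Reading off the coefficients in the product features gives $\|f_j\|^2\le6\alpha^2((1-\zeta)^2+p+\zeta^2)\le1$. Take $\tau=0$, and let every $P_t$ be the point mass at context $0$. Since $f_j(a_j,\cdot)\ge0$, Assumption 1 holds and $\kappa_{\tau,t}=0$.

Simulate the learner for $T$ rounds. Whenever it plays $a_i$, answer with context $i$ and reward $-\alpha\zeta$. This determines a sequence $i_1,\dots,i_T$, which omits some index $j$. Now fix $f=f_j$, and let $P_t^*$ be the point mass at $i_t$. Since $f_j(a_i,i)=-\alpha\zeta$ for $i\ne j$, the real interaction reproduces the simulation. The regret is $\alpha\zeta T$, which is the stated bound. ∎

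### B.8 Proof of Theorem 5

We use the following case of the restricted invertibility theorem [26]. If $a_1,\dots,a_T\in\mathbb R^r$ satisfy $\sum_ta_ta_t^{\mathsf T}=I$, then some $\lfloor r/4\rfloor$ of them have Gram matrix at least $\frac r{4T}I$.

Let $L=\log(eT)$, $\lambda=\Gamma_T/2$ and $N=\lfloor\lambda/(8L)\rfloor$. We may assume $N\ge1$, so $\lambda\ge1$.

**Choosing contexts.** By (2), $2\gamma_T(\lambda)\ge\lambda$. The action signs do not change the spectrum of a Gram matrix. So there are $T$ contexts whose Gram eigenvalues $\nu_1\ge\dots\ge\nu_T$ satisfy
$$\sum_i\log(1+\nu_i/\lambda)\ge\lambda .$$
Each term is at most $L$, so the indices $i\le\lambda/(2L)$ contribute at most $\lambda/2$. Hence $\sum_{i>\lambda/(2L)}\nu_i\ge\lambda^2/2$. Since $\sum_{i\le T}1/i\le L$, some $r>\lambda/(2L)$ has $r\nu_r\ge\lambda^2/(2L)$.

Apply restricted invertibility to the rows of the matrix of the top $r$ orthonormal eigenvectors. Since $\lfloor r/4\rfloor\ge N$, we obtain $N\le T$ distinct contexts whose Gram matrix is at least
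$$\frac{r\nu_r}{4T}\,I\succeq\frac{\lambda^2}{8LT}\,I\succeq\frac{N^2}T\,I .$$

**Testing signs.** Put $\alpha=\frac14\sqrt{N/T}$, and draw $\omega$ uniformly from $\{-1,1\}^N$. Let $h_\omega$ be the least-norm interpolant of the values $\alpha\omega_i$ at these contexts. Its squared norm is at most $N\alpha^2T/N^2=1/16$. The function $f(x,c)=x\,h_\omega(c)$ satisfies Assumption 1 with $\tau=0$.

Present each of the $N$ contexts $\lfloor T/N\rfloor$ times, as a point mass $P_t=P_t^*$. This uses at least $T/2$ rounds, and the remaining rounds have nonnegative regret. Flipping one sign changes the law of these observations by a Kullback–Leibler divergence of at most $(T/N)(2\alpha)^2=1/4$. By Pinsker's inequality, the learner plays the wrong sign in each of these rounds with probability at least $1/4$, averaged over $\omega$. Each such error costs $\alpha$. The expected regret is therefore at least $\alpha T/8=\sqrt{NT}/32$ for some $\omega$. ∎
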